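# A Short Proof of Polynomial Time Minimal Generalization and Inference for Unions of Pattern Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $k$-minimal multiple generalization ($k$-mmg) of a finite sample is a most specific set of at most $k$ descriptions that together cover the sample. Arimura, Shinohara and Otsuki gave a general condition under which a $k$-mmg can be found in polynomial time. They deduced that unions of $k$ regular pattern languages with at most $m$ variables are polynomial time inferable from positive data, provided there are more than $2km$ constant symbols. We give short, self-contained proofs of both results. For the first, we repeat a single replacement step until it no longer applies. The step increases the total size of the hypothesis, and any hypothesis to which it does not apply is minimal. For the second, we list polynomially many candidates and compare them by finite automata. This proof works over every finite alphabet.

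## 1 Introduction

A learner that sees only positive examples never receives a counterexample to a hypothesis that is too large. The usual remedy is to conjecture a minimal concept containing the examples. Angluin [Ang79] took this approach to pattern languages in Gold's model of identification in the limit [Gol67], and Shinohara [Shi82] made it efficient for regular patterns. Wright [Wri89] showed that unions of a bounded number of pattern languages are also inferable, by proving that a property called finite elasticity is preserved under unions.

Arimura, Shinohara and Otsuki [ASO94] supplied an efficient method for unions. Their main result consists of a general theorem and an application. The general theorem [ASO94, Theorem 4.4] computes a $k$-mmg in polynomial time from two subroutines for single descriptions. The application [ASO94, Theorem 6.3] is the polynomial time inferability of unions of $k$ regular pattern languages with at most $m$ variables, over an alphabet $\Sigma$ with $\sharp\Sigma>2km$.

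The condition on $\Sigma$ ensures compactness, which makes syntactic and semantic minimality agree. Arimura and Shinohara [AS96] weakened it to $\sharp\Sigma>2k$, and Sato, Mukouchi and Zheng [SMZ98] gave the threshold $2k-1$ for $k\ge3$. Uemura and Sato [US02] treated erasing patterns. As far as we know, the polynomial time learning results in this line all rest on the algorithm of [ASO94].

That algorithm alternates two operations, tightening and dividing. Its correctness depends on a characterization of $k$-mmgs by tightness and divisibility, and on the preservation of tightness during the run. In this paper we need neither notion. We use one operation: remove a description, make some of its proper refinements available, and select a smallest covering from the result. Any strictly more specific covering can be moved upward, member by member, into one of the sets that this operation searches. That observation proves minimality (Section 4).

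The application has an independent direct proof (Section 3, Lemma 6.1 and Theorem 6.2), which uses neither multiple generalizations nor compactness. Figure 1 compares the arguments. Section 5 and the end of Section 6 are supplements. They show that for $\sharp\Sigma>2k$ the time bound can also be made independent of $m$.

| Statement | Proof in [ASO94] | This work |
|---|---|---|
| $k$-mmg in polynomial time | tightest coverings, divisibility, characterization of $k$-mmgs, nested loops | one loop, two claims |
| Convergence of the learner | Wright's theorem, convergence under finite elasticity | induction on $k$ |
| Minimal unions of $m$-variable regular pattern languages | $k$-mmg, refinement operator, completeness, compactness; $\sharp\Sigma>2km$ | counting and automata; any $\Sigma$ |

Figure 1: The ingredients of the two proofs.

Several ideas are borrowed. Top-down search, reduced coverings, the examination of small subsets of a set of refinements, and the candidate set $G$ of Theorem 6.2 all appear in [ASO94]. Replacing one member of a hypothesis by its refinements is familiar from model inference [Sha81] and from refinement operators for theories [NW97, Bad01]. Our contribution to the general theorem is to show that this step alone, confined to $k$ descriptions, reaches a $k$-mmg in polynomially many iterations. Other sources are credited where they are used.

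## 2 Preliminaries

We mostly keep the notation of [ASO94]. The cardinality of a set $A$ is $\sharp A$, and $A\setminus a$ abbreviates $A-\{a\}$. The length of $w$ is $|w|$, and $|S|$ is the sum of the lengths of the members of $S$. In all time bounds, $k\ge1$ is fixed.

### 2.1 Pattern languages

Fix a finite nonempty alphabet $\Sigma$ of *constants*. A *pattern* is a nonempty string of constants and variables. It is *regular* if no variable is repeated. We write $p\preceq q$, and call $p$ an *instance* of $q$, if $p=q\theta$ for a substitution $\theta$ of nonempty patterns for variables. Patterns that differ by a renaming of variables are identified. The language of $p$ is $L(p)=\{w\in\Sigma^+\mid w\preceq p\}$.

For $1\le m\le\infty$, let $\mathcal P_{\mathrm{reg}(m)}$ be the set of regular patterns with at most $m$ variables. Let $\mathcal{PL}^k_{\mathrm{reg}(m)}$ be the class of unions of at most $k$ of their languages.

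### 2.2 Inductive inference from positive data

An inference machine reads an infinite sequence enumerating a target concept, possibly with repetitions, and outputs a hypothesis after each example. It *infers* a class if, for every target in the class and every such sequence, its output eventually stays at one correct hypothesis. A class is *polynomial time inferable from positive data* if it is inferred by a machine with three further properties:

- It is *consistent*: each hypothesis covers the examples read so far.
- It is *conservative*: a hypothesis is abandoned only when it misses an example.
- Each update takes time polynomial in the total length of the examples read so far.

### 2.3 Generalization systems

A *generalization system* (GS) is a partially ordered set $(D,\preceq)$ of *descriptions*, with a greatest element $\top$ and a function $\mathrm{size}:D\to\mathbb N$. It is required that $p\prec q$ imply $\mathrm{size}(p)>\mathrm{size}(q)$, and that there be only finitely many descriptions of each size. If $p\preceq q$, then $p$ is a *refinement* of $q$.

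The minimal descriptions are the *objects*, and $L(p)$ is the set of objects $w\preceq p$. Thus $p\preceq q$ implies $L(p)\subseteq L(q)$. The GS is *complete* if the converse also holds. We say that $p$ *covers* $S$ if $S\subseteq L(p)$, and that $p$ *meets* $S$ if $S\cap L(p)\ne\emptyset$. Since $w\preceq p$ implies $\mathrm{size}(p)\le\mathrm{size}(w)$, only finitely many descriptions lie above any one object.

A GS is *efficient* if $\preceq$ is decidable in polynomial time and each of $\mathrm{size}(p)$ and $|p|$ is bounded by a polynomial in the other. The definitions in [ASO94] impose further computability requirements, which we do not need.

Each $\mathcal P_{\mathrm{reg}(m)}$ is an efficient GS with $\top=x$. Take $\mathrm{size}(p)$ to be $|p|$ plus the number of occurrences of constants in $p$. A substitution lowers neither summand, and a substitution between regular patterns that preserves both is a renaming. Since variables are not repeated, $p\preceq q$ is decided by dynamic programming on pairs of prefixes.

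## 3 Multiple generalization systems

Let $D^k$ consist of the subsets of $D$ with at most $k$ members. Put
$$L(P)=\bigcup_{p\in P}L(p),\qquad \mathrm{size}(P)=\sum_{p\in P}\mathrm{size}(p),\qquad C^k=\{L(P)\mid P\in D^k\}.$$
Write $Q\sqsubseteq P$ if each member of $Q$ refines some member of $P$.

A *$k$-covering* of a set $S$ of objects is a set $P\in D^k$ with $S\subseteq L(P)$. Such a $P$ is

- *reduced* if no proper subset of $P$ covers $S$;
- a *$k$-mmg* of $S$ if every $k$-covering $Q\sqsubseteq P$ of $S$ satisfies $P\sqsubseteq Q$;
- a *$k$-minl* of $S$ if no $k$-covering $Q$ of $S$ satisfies $L(Q)\subsetneq L(P)$.

The empty sample has the $k$-mmg and $k$-minl $\emptyset$, so our algorithms assume nonempty samples.

We first reduce inference to the computation of a $k$-minl. The next two lemmas are known consequences of [Wri89] and of Angluin's strategy [Ang79]. We prove them directly, using a standard branching argument to build a characteristic sample in the sense of [Ang82].

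**Lemma 3.1** *In any GS, for every $k\ge0$ and every set $L$ of objects, there is a finite set $F_k(L)\subseteq L$ all of whose $k$-coverings cover $L$.*

**Proof.** Put $F_k(\emptyset)=\emptyset$. For nonempty $L$, fix $w\in L$. The set $F_0(L)=\{w\}$ has no $0$-covering. For $k>0$, define the finite set
$$F_k(L)=\{w\}\cup\bigcup_{p\succeq w}F_{k-1}(L-L(p)).$$
A $k$-covering $P$ of this set contains some $p\succeq w$. Then $P\setminus p$ covers $F_{k-1}(L-L(p))$, and by induction it covers $L-L(p)$. Hence $P$ covers $L$. □

**Lemma 3.2** *If a $k$-minl is computable in polynomial time for an efficient GS, then $C^k$ is polynomial time inferable from positive data.*

**Proof.** Start with the hypothesis $\emptyset$. Whenever a new example is not covered, change to a $k$-minl of all examples read. This machine is consistent and conservative, and it updates in polynomial time.

Let $L\in C^k$ be the target. Once all of $F_k(L)$ has appeared, the hypothesis $P$ covers $L$, so it never changes again. It was chosen as a $k$-minl of some $S$ with $S\subseteq L\subseteq L(P)$. Therefore $L(P)=L$. □

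## 4 Polynomial time minimal multiple generalization by replacement

Let $S$ be a finite set of objects and let $p$ meet $S$. A *replacement set* for $p$ is a finite set $R(p,S)$ of proper refinements of $p$ with the following property:

$(*)$ If $q\prec p$ and $q$ meets $S$, then some member of $R(p,S)$ covers $S\cap L(q)$.

Given a subroutine for replacement sets, the whole algorithm is as follows.

```
Algorithm REPLACE(k, S)
  P := {⊤};
  while there is p ∈ P such that some subset of (P \ p) ∪ R(p,S)
        is a k-covering of S do
      choose one such p;
      P := such a subset with the fewest members;
  output P
```

**Theorem 4.1** *Suppose that, in an efficient GS, a replacement set $R(p,S)$ is computable in time polynomial in $|p|+|S|$. Then REPLACE finds a reduced $k$-mmg of $S$ in time polynomial in $|S|$.*

**Proof.** Let $n=\max\{\mathrm{size}(w)\mid w\in S\}$. The initial covering is reduced, and so is every covering chosen with the fewest members. Thus each member of $P$ always has a *private object*, that is, an object of $S$ covered by no other member. In particular, each member meets $S$ and has size at most $n$.

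*Claim 1. Every iteration increases $\mathrm{size}(P)$.*

Suppose the iteration chooses $p$. Members of $R(p,S)$ cover only objects of $L(p)$. The new covering must therefore retain each member of $P\setminus p$, to cover that member's private object. To cover the private object of $p$, it must also contain some $r\in R(p,S)$ outside $P\setminus p$. Since $\mathrm{size}(r)>\mathrm{size}(p)$, the claim follows.

Hence there are at most $kn$ iterations. By efficiency, $n$ and the lengths of the members of $P$ are polynomial in $|S|$. Each pass examines the subsets with at most $k$ members of at most $k$ sets, each computed in polynomial time. So the total time is polynomial.

*Claim 2. If $P$ is the output and $Q\sqsubseteq P$ is a $k$-covering of $S$, then $P\subseteq Q$.*

Suppose $p\in P-Q$, and put $A=(P\setminus p)\cup R(p,S)$. Let $q\in Q$ meet $S$. Either $q$ refines a member of $P\setminus p$, or $q\prec p$ and $(*)$ applies. In both cases some member of $A$ covers $S\cap L(q)$. Choosing one such member for each such $q$ gives a $k$-covering of $S$ inside $A$. Then the loop would not have stopped, a contradiction.

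Since $P\subseteq Q$ implies $P\sqsubseteq Q$, the output is a $k$-mmg. □

The general theorem of [ASO94] assumes two subroutines, whose input is a finite set $T$ of objects and a description $p$ covering $T$. Call a refinement of $p$ a *partial covering* if it meets $T$ without covering $T$.

- $\mathrm{cspc}(T,p)$ is a set of partial coverings such that, for every partial covering $q$, some member of the set covers $T\cap L(q)$.
- $\mathrm{tr}(p,T)$ is a refinement of $p$ that is $\preceq$-minimal among the descriptions covering $T$.

One call to each produces a replacement set.

**Theorem 4.2** ([ASO94, Theorem 4.4 and the inference conclusion of Theorem 3.2]) *Let cspc and tr be computable in polynomial time for an efficient GS.*

1. *A $k$-mmg of a finite set $S$ can be found in time polynomial in $|S|$.*
2. *Suppose also that $L(Q)\subseteq L(P)$ implies $Q\sqsubseteq P$ for all $P,Q\in D^k$. Then $C^k$ is polynomial time inferable from positive data.*

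**Proof.** For part 1, put $T=S\cap L(p)$ and
$$R(p,S)=\bigl(\mathrm{cspc}(T,p)\cup\{\mathrm{tr}(p,T)\}\bigr)\setminus p.$$
Let $q\prec p$ meet $S$, and note that $S\cap L(q)=T\cap L(q)$. If $q$ does not cover $T$, then $\mathrm{cspc}(T,p)$ supplies the member required by $(*)$. If $q$ covers $T$, then $p$ is not minimal, so $\mathrm{tr}(p,T)$ differs from $p$ and is the required member. Now apply Theorem 4.1.

For part 2, let $P$ be a $k$-mmg of $S$, and let $Q$ be a $k$-covering of $S$ with $L(Q)\subseteq L(P)$. Then $Q\sqsubseteq P$, hence $P\sqsubseteq Q$, and so $L(Q)=L(P)$. Thus $P$ is a $k$-minl, and Lemma 3.2 applies. □

Part 1 does not need the completeness assumed in [ASO94]. The hypothesis of part 2 follows at once from completeness together with *compactness*, which says that $L(q)\subseteq L(P)$ with $P\in D^k$ implies $L(q)\subseteq L(p)$ for some $p\in P$.

## 5 Refinement operators

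Suppose $\rho(p)$ is a finite set of proper refinements of $p$, and every $q\prec p$ refines one of its members. Then $\rho(p)$ is a replacement set for every $S$. This holds for any efficient and complete refinement operator in the sense of [ASO94]: take the first step of a $\rho$-chain from $p$ to $q$. Such an operator can therefore be used in REPLACE directly, without constructing cspc or tr.

For regular patterns we use the operator of [ASO94]. Given $p\in\mathcal P_{\mathrm{reg}(m)}$, let $\rho_m(p)$ consist of the patterns
$$p\{x:=a\},\qquad p\{x:=ax\},\qquad p\{x:=xa\},\qquad p\{x:=xy\}$$
that have at most $m$ variables. Here $x$ occurs in $p$, $a\in\Sigma$, and $y$ is a new variable. Each of these patterns has larger size than $p$, so it is a proper refinement.

**Theorem 5.1** *For every $\Sigma$ and $1\le m\le\infty$, a $k$-mmg over $\mathcal P_{\mathrm{reg}(m)}$ can be found in time bounded by a polynomial in $|S|$ and $\sharp\Sigma$ that does not depend on $m$.*

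**Proof.** Let $q=p\theta\prec p$ in $\mathcal P_{\mathrm{reg}(m)}$. If $x\theta$ begins or ends with a constant for some variable $x$ of $p$, then $q$ refines a pattern of one of the first three forms. Otherwise every $x\theta$ begins and ends with a variable. As $\theta$ is not a renaming, some $x\theta$ has length at least two. Then $q$ has more variables than $p$, and $q\preceq p\{x:=xy\}\in\rho_m(p)$.

So Theorem 4.1 applies. There are at most $2k|S|$ iterations, and each replacement set has at most $(3\sharp\Sigma+1)|S|$ members, each of length at most $|S|+1$. □

**An example.** Take $S=\{01,12,20\}$, as in [ASO94], and $m\ge2$. For $k=2$ the run is $\{x\}\to\{xy\}$. For $k=3$ it may continue with
$$\{0y,1y,2y\}\to\{01,1y,2y\}\to\{01,12,2y\}\to\{01,12,20\}.$$
The successive sizes are $1,2,9,10,11,12$.

## 6 Applications to pattern languages

We now prove the inferability theorem without using Sections 4 and 5. The only additional tool is the string matching automaton of Knuth, Morris and Pratt [KMP77]. The use of such automata for regular patterns is known; see, for example, [AS96].

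**Lemma 6.1** *For sets $P,Q$ of at most $k$ regular patterns each, $L(P)\subseteq L(Q)$ is decidable in polynomial time.*

**Proof.** It suffices to construct a deterministic automaton for each pattern in polynomial time. Inclusion is then a reachability question in a product of at most $2k$ automata.

Write a pattern symbol by symbol as $p=p_1\cdots p_n$. Put $L_i=L(p_1\cdots p_i)$ and $L_0=\{\varepsilon\}$. Define the state of a string $z$ to be the largest $i$ with $z\in L_i$, or *dead* if there is none. The initial state is $0$ and the accepting state is $n$. We show how the state of $z$ and a letter $a$ determine the state of $za$.

If $za\in L_h$, then $z\in L_{h-1}\cup L_h$. So the dead state is never left, and state $i$ leads to no state above $i+1$. It leads to $i+1$ exactly when $i<n$ and $p_{i+1}$ is $a$ or a variable. Otherwise there are two cases.

- If $p_1\cdots p_i$ contains no variable, then $za$ is too long to lie in any of $L_0,\dots,L_i$. The next state is dead.
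- If $p_j$ is its last variable, then $z=z'p_{j+1}\cdots p_i$, where $z'$ and all its right extensions lie in $L_j$. For $j\le h\le i$, it follows that $za\in L_h$ exactly when $p_{j+1}\cdots p_h$ is a suffix of $p_{j+1}\cdots p_i\,a$. This holds for $h=j$, and the largest such $h$ is the next state.

These rules give an automaton with $n+2$ states in polynomial time. □

The next theorem is [ASO94, Theorem 6.3] with the hypothesis $\sharp\Sigma>2km$ removed. Counting substitutions by their positions in an example is a familiar device for patterns with few variables; compare [KP89].

**Theorem 6.2** *For every finite alphabet $\Sigma$ and all positive integers $k$ and $m$, the class $\mathcal{PL}^k_{\mathrm{reg}(m)}$ is polynomial time inferable from positive data.*

**Proof.** By Lemma 3.2, it suffices to find a $k$-minl of a sample $S$ in polynomial time. Let $G$ be the set of patterns in $\mathcal P_{\mathrm{reg}(m)}$ that meet $S$. These are the patterns obtained from some $w\in S$ by replacing at most $m$ disjoint nonempty intervals with distinct variables. Each $w$ gives at most $(|w|+1)^{2m}$ patterns. Hence we can list, in polynomial time, all $k$-coverings of $S$ contained in $G$. The list includes $\{x\}$.

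Compare the listed coverings pairwise by Lemma 6.1, and choose one, $P$, whose language is minimal among them. If any $k$-covering $Q$ of $S$ had $L(Q)\subsetneq L(P)$, then $Q\cap G$ would be a listed covering with $L(Q\cap G)\subsetneq L(P)$. So $P$ is a $k$-minl. □

This completes the proofs of both main results.

The degree of the polynomial in Theorem 6.2 grows with $m$. Over the alphabets allowed in [ASO94], REPLACE avoids this dependence. To show this we need the known compactness theorem [AS96, SMZ98]. We include a proof for completeness. Its reduction to three constants is recalled from [SMZ98] and is not new.

**Lemma 6.3** *Let $\sharp\Sigma>2k$. If $p$ is a regular pattern, $Q$ is a set of at most $k$ regular patterns, and $L(p)\subseteq L(Q)$, then $p\preceq q$ for some $q\in Q$.*

**Proof.** Use induction on the number of variables in $p$. The case with no variables is immediate. Otherwise write $p=uxv$, where $x$ is a variable. By induction, each $uav$ with $a\in\Sigma$ refines a member of $Q$. Since $\sharp\Sigma>2k$, some $q\in Q$ has instances $uav$, $ubv$, $ucv$ for three distinct constants $a,b,c$.

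If in one of these instances the displayed constant lies within the image of a variable of $q$, change that occurrence to $x$. As $q$ is regular, this gives $p\preceq q$.

Otherwise the three displayed constants come from three constant positions of $q$. After renaming them, $q=q'\,a\,\alpha\,b\,\beta\,c\,q''$. Put $W=\alpha b\beta$. Then

- $u$ is an instance of both $q'a\alpha$ and $q'aW$;
- $v$ is an instance of both $\beta cq''$ and $Wcq''$.

Suppose $W$ contains no variable. Comparing suffixes of $u$ shows that $W$ ends with $a\alpha$. Comparing prefixes of $v$ shows that $W$ begins with $\beta c$. Since $|W|=|\alpha|+|\beta|+1$, position $|\beta|+1$ of $W$ holds both $a$ and $c$, which is impossible.

Hence $q=syt$ for a variable $y$ inside $W$. Now $s$ is a prefix of $q'aW$, so $u$ begins with an instance of $s$. Likewise, $v$ ends with an instance of $t$. The part of $uxv$ between these two instances contains $x$, so it is nonempty. Substituting it for $y$ gives $p\preceq q$. □

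**Corollary 6.4** *If $\sharp\Sigma>2k$, then for every $1\le m\le\infty$ the class $\mathcal{PL}^k_{\mathrm{reg}(m)}$ is polynomial time inferable from positive data, with a time bound independent of $m$.*

**Proof.** By Lemma 6.3, $L(Q)\subseteq L(P)$ implies $Q\sqsubseteq P$ for sets of at most $k$ regular patterns. As in the proof of Theorem 4.2, every $k$-mmg is therefore a $k$-minl. Apply Theorem 5.1 and Lemma 3.2. □

## 7 Discussions

Tightening and dividing are both instances of one replacement step, and the proof of Theorem 4.1 never distinguishes them. The only invariant is that the hypothesis is a reduced $k$-covering, which holds by the way it is selected. The steps may be taken in any order.

For a fixed number of variables, Theorem 6.2 shows that compactness is unnecessary for polynomial time inferability. We have not seen this statement elsewhere, although its ingredients are standard. Our argument does not settle the case where both $\sharp\Sigma\le2k$ and the number of variables is unbounded.

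The closing discussion of [ASO94] also announces a result on unions of one-variable patterns, in which the variable may repeat, and defers its proof to another paper. We have not treated the subroutines for that class. Theorem 4.2 can take the place of the general theorem in that application as well.
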